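# Degenerate $U$- and $V$-statistics under one-point dependence: Invariance principles, the law of the iterated logarithm and bootstrap consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an almost sure invariance principle, an exact law of the iterated logarithm and a functional limit theorem for degenerate $U$- and $V$-statistics of degree two of a stationary ergodic sequence in $\mathbb R^d$. The kernel is Lipschitz or Hölder continuous and may be unbounded and indefinite. The only quantitative dependence condition is $\sum_r\tau_r<\infty$, where $\tau_r$ is the mean Kantorovich distance between the conditional law of the single variable $X_r$, given the past, and its marginal law. No nonsummable rate suffices. We also obtain consistency of model-based bootstrap methods.

## 1. Introduction

Under the null hypothesis, test statistics of $L_2$-type are typically degenerate $U$- or $V$-statistics. For independent data, both their limit distributions and their almost sure fluctuations are governed by the eigenvalues of the kernel. For time series, a spectral expansion leads to conditions on eigenvalues and eigenfunctions that are seldom accessible.

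Leucht [17] avoided such conditions. Her Theorem 2.1 gives the limit distribution for Lipschitz kernels if $\sum_r r\widetilde\tau_r^{\,\delta}<\infty$ for some $\delta\in(0,1)$ and the kernel has moments of order larger than $(2-\delta)/(1-\delta)$. Here $\widetilde\tau_r$ is the $\tau$-coefficient of Dedecker and Prieur [3] between the past and three future observations.

We strengthen the conclusion of that theorem to an almost sure approximation of the whole sequence of statistics by a Gaussian chaos process. This yields the law of the iterated logarithm (LIL) with exact constants. We also weaken the hypotheses. The moment condition on the kernel is dropped, the rate condition becomes plain summability, and the coefficient involves only **one** future observation. Apart from a weak form of ergodicity, nothing is asked of the joint behaviour of future observations.

Under such a condition, pairs of observations need not forget the past. Coupling of blocks and covariance bounds for products of kernels are then unavailable. Instead, we decompose the centred point masses $\delta_{X_j}-P_X$ into stationary sequences of bounded functionals, one for each spatial scale. The statistic becomes a sum of discrete stochastic integrals, which we control by a self-normalized exponential inequality. A Sobolev embedding allows the scales to be summed without a logarithmic loss.

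Section 2 reviews earlier work and states the limit theorems. Section 3 treats the bootstrap, and Section 4 gives two applications. The proofs are collected in Section 5.

## 2. Asymptotic behaviour of $U$- and $V$-statistics

### 2.1. Survey of literature

For a symmetric kernel $h$, write
$$
T_n(h)=\sum_{j=1}^n\sum_{k\le n,\,k\ne j}h(X_j,X_k),\qquad nU_n=\frac{T_n(h)}n,\qquad nV_n=nU_n+\frac1n\sum_{j=1}^nh(X_j,X_j),
$$
and put $\ell_n=\log\log n$.

For i.i.d. data and degenerate kernels, invariance principles and the LIL are due to Dehling, Denker and Philipp [6] and Dehling [5]. Kanagawa and Yoshihara [15] extended them to mixing sequences when the eigenvalues of the kernel decrease quickly. Without eigenvalue conditions, Dehling and Wendler [7] obtained $T_n(h)=o(n(\log n)^{3/2}\ell_n)$ almost surely under mixing assumptions. Giraudo's recent maximal inequality for $\beta$-mixing data [12] requires no smoothness, but it also contains a logarithmic factor. Statistics that are squared norms of Hilbert-valued sums can be treated by the strong invariance principles of Dedecker and Merlevède [2] or Cuny [1]. A general Lipschitz kernel has no such representation.

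For convergence in distribution under $\tau$-dependence, the closest results are [17] and the work of Leucht and Neumann [18]. The latter treats positive semidefinite Lipschitz kernels when the square roots of a multi-point $\tau$-coefficient are summable. In [19], the same authors require only ergodicity, but impose positive semidefiniteness and a martingale structure. We know of no earlier exact LIL for general Lipschitz kernels under $\tau$-dependence.

### 2.2. Main results

Fix $\gamma\in(0,1]$ and let $\rho(x,y)=\|x-y\|_{l_1}^\gamma$. Lipschitz continuity and the constant $\operatorname{Lip}(f)$ always refer to $\rho$. We write $\nu f=\int f\,d\nu$ and
$$
\mathcal W(\nu,\nu')=\sup\{\nu f-\nu'f:\operatorname{Lip}(f)\le1\}.
$$
The letter $C$ denotes finite constants. Those in Lemma 2.1 depend only on $d$ and $\gamma$.

**Definition 2.1.** For a stationary sequence $(X_j)_{j\in\mathbb Z}$ with marginal law $P_X$, let $\mathcal F_j=\sigma(X_i,i\le j)$ and
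$$
\tau_r=\mathbb E\,\mathcal W(P_{X_r|\mathcal F_0},P_X),\qquad r\ge0 .
$$

This is the coefficient $\tau(\mathcal F_0,X_r)$ of [3]. It is nonincreasing in $r$. We assume

**(A1)**

- (i) $(X_j)_{j\in\mathbb Z}$ is strictly stationary and $\mathbb R^d$-valued, with $\mathbb E\rho(X_0,0)<\infty$.
- (ii) $\Theta:=\sum_{r\ge0}\tau_r<\infty$.
- (iii) For all bounded Lipschitz $f,g$ and all $r\ge0$, $n^{-1}\sum_{j=1}^nf(X_j)g(X_{j+r})\to\mathbb Ef(X_0)g(X_r)$ in probability.

*Remark 1.* Every ergodic sequence satisfies (iii). The assumptions of [17] imply (A1) with $\gamma=1$. Indeed, $\tau_r\le\widetilde\tau_r$ by martingale convergence, and $\widetilde\tau_r\to0$ makes the variance in (iii) tend to zero.

Conversely, (A1) does not even imply $\widetilde\tau_r\to0$. Let $\xi$ and $(\varepsilon_j)_j$ be independent symmetric signs, and let $X_j=\varepsilon_j+(-1)^j\xi\varepsilon_{j-1}$. This sequence is stationary and ergodic, with $\tau_r=0$ for $r\ge2$. Yet $\operatorname{cov}(X_{-1}X_0,X_{r-1}X_r)=(-1)^r$ for all $r\ge3$.

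For the kernel we assume

**(A2)** $h$ is symmetric, $|h(x,y)-h(x',y)|\le L\rho(x,x')$, and $\int h(x,y)P_X(dx)=0$ for all $y$.

Subtracting this vanishing integral from $h(x,y)$ gives
$$
|h(x,y)|\le L\int\rho(x,x')P_X(dx')\qquad\text{for all }x,y. \tag{2.1}
$$
In particular, $h(X_0,X_0)$ is integrable. The next two lemmas contain the main work.

**Lemma 2.1.** *Assume* (A1)(i),(ii). *To each kernel satisfying* (A2) *one can assign a number $N(h)\le CL\Theta$, defined in* (5.9), *such that*
$$
\mathbb E\max_{m\le n}|T_m(h)|\le CnN(h)\qquad\text{for all }n. \tag{2.2}
$$
*If the sequence is ergodic, then also*
$$
\limsup_{n\to\infty}\frac{|T_n(h)|}{n\ell_n}\le CN(h)\qquad\text{a.s.} \tag{2.3}
$$

**Lemma 2.2.** *For each $n$, take a stationary sequence with marginal $P_n$ and coefficients at most $\bar\tau_r$, where $\sum_r\bar\tau_r<\infty$ and $\mathcal W(P_n,P_X)\to0$. Let $N_n$ be the associated functional. If $h^{(n)}$ satisfies* (A2) *for $P_n$, with $L$ independent of $n$, and $h^{(n)}\to0$ pointwise, then $N_n(h^{(n)})\to0$.*

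These lemmas reduce the problem to kernels of finite rank. For $K\in\mathbb N$, let $\chi_K$ be the coordinatewise projection onto $[-K,K]^d$, and let $\upsilon$ be uniform on $[0,1)^d$. For $a\in K^{-1}\mathbb Z^d\cap[-K,K]^d$, put
$$
\varphi_{K,a}(x)=P\big(\lfloor K\chi_K(x)+\upsilon\rfloor/K=a\big).
$$
These are the multilinear hat functions of the grid. They are bounded and Lipschitz. Define
$$
h_K(x,y)=\sum_{a,b}h(a,b)\,[\varphi_{K,a}(x)-P_X\varphi_{K,a}]\,[\varphi_{K,b}(y)-P_X\varphi_{K,b}]. \tag{2.4}
$$

For bounded Lipschitz $f,g$ and $r\ge0$, we have $|\operatorname{cov}(f(X_0),g(X_r))|\le\|f\|_\infty\operatorname{Lip}(g)\tau_r$. Hence
$$
\Sigma(f,g)=\sum_{r\in\mathbb Z}\operatorname{cov}(f(X_0),g(X_r))
$$
is a semi-inner product. Let $\mathbb H$ be the Hilbert space generated by all the $\varphi_{K,a}$ under $\Sigma$. On it, consider the self-adjoint operators
$$
H_K=\sum_{a,b}h(a,b)\,\varphi_{K,a}\otimes\varphi_{K,b}.
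$$
Finally, put $\kappa=2\sum_{r\ge1}\mathbb Eh(X_0,X_r)$. This series converges because $|\mathbb Eh(X_0,X_r)|\le L\tau_r$.

**Theorem 2.1.** *Assume* (A1) *and* (A2). *Then $H_K$ converges in Hilbert–Schmidt norm to an operator $H$. Let $(\lambda_i)_i$ be its eigenvalues, let $(B_i)_i$ be independent standard Brownian motions, and put*
$$
Q(t)=\sum_i\lambda_i\,(B_i(t)^2-t).
$$
*Then, in $D[0,1]$,*
$$
\big(n^{-1}T_{\lfloor nt\rfloor}(h)\big)_t\stackrel d\longrightarrow\big(Q(t)+\kappa t\big)_t. \tag{2.5}
$$
*If the diagonal terms are included, the same holds with $\kappa+\mathbb Eh(X_0,X_0)$ in place of $\kappa$. In particular,*
$$
nU_n\stackrel d\longrightarrow Q(1)+\kappa,\qquad nV_n\stackrel d\longrightarrow Q(1)+\kappa+\mathbb Eh(X_0,X_0).
$$

The principal result is the almost sure counterpart, which needs no further assumption.

**Theorem 2.2.** *Assume* (A1) *and* (A2). *The sequence $(X_j)_j$ can be defined, with its law unchanged, on a probability space carrying independent standard Brownian motions $(B_i)_i$ such that*
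$$
T_n(h)=Q(n)+o(n\log\log n)\qquad\text{a.s.} \tag{2.6}
$$
*Almost surely, the set of limit points of $nU_n/(2\log\log n)$, and also of $nV_n/(2\log\log n)$, is the interval*
$$
\big[\min\{0,\inf_i\lambda_i\},\ \max\{0,\sup_i\lambda_i\}\big].
$$

The rate condition cannot be relaxed in either theorem, even if it is imposed on the three-point coefficient.

**Proposition 2.1.** *Let $a_r\downarrow0$ with $\sum_ra_r=\infty$. There are a stationary ergodic sequence in $\{-1,1\}$, with $\max\{\tau_r,\widetilde\tau_r\}\le a_r$ for $r\ge1$, and a bounded kernel satisfying* (A2), *such that $(nU_n)_n$ is not tight and $\limsup_nnU_n/\ell_n=\infty$ a.s.*

*Remark 2.* Theorem 2.1 contains Theorem 2.1 of [17]. Kernels that are only locally Lipschitz, as in Theorem 2.2 of [17], are not covered here.

## 3. Consistency of model-based bootstrap methods

Given $X_1,\dots,X_n$, let $(X_j^*)_{j\in\mathbb Z}$ be a bootstrap process and $h_n^*$ a possibly data-dependent kernel. A star marks quantities computed conditionally on the sample. Let $\tau^*_{r,s}$ be the coefficient of Definition 2.1 with the pair $(X_r^*,X_{r+s}^*)$ in place of $X_r^*$, using the sum metric. We assume

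**(A1\*)**

- (i) With probability tending to one, $(X_j^*)_j$ is stationary and satisfies $\tau_r^*\le\bar\tau_r$ and $\tau_{r,s}^*\le\bar\tau_{r,s}$ for all $r,s$. The bounds are deterministic, with $\sum_r\bar\tau_r<\infty$ and $\lim_r\bar\tau_{r,s}=0$ for each $s$.
- (ii) In probability, $\mathbb E^*\rho(X_0^*,0)\to\mathbb E\rho(X_0,0)$, and $(X_0^*,X_r^*)\stackrel d\to(X_0,X_r)$ for each $r$.

**(A2\*)** With probability tending to one, $h_n^*$ satisfies (A2) for the bootstrap marginal, with a fixed $L$. Moreover, $h_n^*(x,y)\to h(x,y)$ in probability for all $x,y$.

**Theorem 3.1.** *Under* (A1), (A2), (A1\*) *and* (A2\*), *the distributional limits of Theorem 2.1 hold in probability for the statistics formed from $h_n^*$ and $X_1^*,\dots,X_n^*$. If $H\ne0$, then*
$$
\sup_x|P^*(nU_n^*\le x)-P(nU_n\le x)|\stackrel P\longrightarrow0,
$$
*and likewise for $nV_n^*$ and $nV_n$.*

*Remark 3.* Again, a rate is needed only for the one-point coefficient. Unlike [17], we require the first bootstrap moments to converge rather than merely to stay bounded.

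## 4. Applications

As an example of (A1), take $X_j=\sum_{k\ge0}a_k\varepsilon_{j-k}$ with real coefficients, i.i.d. innovations and $\mathbb E\rho(\varepsilon_0,0)<\infty$. Replacing the past innovations by independent copies shows that $\tau_r\le C\sum_{k\ge r}|a_k|^\gamma$. Thus $\sum_kk|a_k|^\gamma<\infty$ suffices.

### 4.1. A test for symmetry

Let $d=1$. The statistic used in [17] to test symmetry about zero is $nV_n$ with
$$
h(x,y)=\int\sin(tx)\sin(ty)\,w(t)\,dt,\qquad w>0.
$$
Assume (A1) and $\int|t|^\gamma w(t)\,dt<\infty$. Under symmetry (A2) holds, so $nV_n=O(\ell_n)$ a.s. Otherwise, the ergodic theorem and Fatou's lemma give
$$
\liminf_nV_n\ge\int(\mathbb E\sin tX_0)^2w(t)\,dt>0\qquad\text{a.s.}
$$
Hence, if $c_n/\ell_n\to\infty$ and $c_n/n\to0$, the rule that rejects when $nV_n>c_n$ almost surely errs only finitely often.

### 4.2. The remainder in Hoeffding's decomposition

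Let $g$ be any symmetric Lipschitz kernel. Put $\theta=\iint g\,dP_X\,dP_X$ and $g_1(x)=\int g(x,y)P_X(dy)-\theta$. The kernel $g(x,y)-g_1(x)-g_1(y)-\theta$ satisfies (A2). Under (A1), therefore,
$$
\frac{T_n(g)}{n(n-1)}=\theta+\frac2n\sum_{j=1}^ng_1(X_j)+O\Big(\frac{\log\log n}n\Big)\qquad\text{a.s.}
$$
The order of the remainder is exact whenever the corresponding operator $H$ is nonzero.

## 5. Proofs

### 5.1. Proofs of the main theorems

Let $(\mathbf B_t(f))_{t\ge0,f\in\mathbb H}$ be centred Gaussian with covariance $\min(s,t)\Sigma(f,g)$. For a self-adjoint Hilbert–Schmidt operator $F$ with eigenvalues $\lambda_i(F)$ and orthonormal eigenvectors $e_i$, put
$$
Q_F(t)=\sum_i\lambda_i(F)\,(\mathbf B_t(e_i)^2-t).
$$
This double Wiener integral is linear in $F$ and is a continuous martingale. Its variance is $2t^2\|F\|_{HS}^2$, and $\mathbb E\exp\{|Q_F(t)|/(4t\|F\|_{HS})\}\le3$ for $F\neq0$. The inequalities of Doob and Hölder and the Borel–Cantelli lemma give
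$$
\mathbb E\sup_{t\le1}Q_F(t)^2\le8\|F\|_{HS}^2,\quad\|F\|_{HS}\le C\,\mathbb E|Q_F(1)|,\quad\limsup_n\frac{|Q_F(n)|}{n\ell_n}\le C\|F\|_{HS}\ \text{ a.s.} \tag{5.1}
$$

**Proof of Theorem 2.1.** With the bootstrap in view, we allow the $n$th statistic to be formed from a stationary sequence $(X_{n,j})_j$ with marginal $P_n$ and from a kernel $h^{(n)}$. We require the following.

- **(T1)** The coefficients of all rows are bounded by a summable sequence $(\bar\tau_r)_r$, and $\mathcal W(P_n,P_X)\to0$.
- **(T2)** For bounded Lipschitz $f,g$, $r\ge0$ and $t\in[0,1]$, we have $n^{-1}\sum_{j\le nt}f(X_{n,j})g(X_{n,j+r})\to t\,\mathbb Ef(X_0)g(X_r)$ in probability.
- **(T3)** $h^{(n)}$ satisfies (A2) for $P_n$ with a fixed $L$, and $h^{(n)}\to h$ pointwise.

The original sequence and kernel are a special case. Recall that convergence in $\mathcal W$ is equivalent to weak convergence together with uniform integrability of $\rho(\cdot,0)$.

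*Step 1: approximation.* Let $\widetilde h_K(x,y)=\sum_{a,b}h(a,b)\varphi_{K,a}(x)\varphi_{K,b}(y)$. For real $s,s'$, we have $\mathbb E|\lfloor s+\upsilon_1\rfloor-\lfloor s'+\upsilon_1\rfloor|=|s-s'|$. Jensen's inequality thus shows that $\widetilde h_K$ is $L$-Lipschitz in each variable. Also, $\widetilde h_K\to h$ pointwise.

The kernel $h_K$ is obtained by centring $\widetilde h_K$ in both variables. It therefore satisfies (A2) with constant $2L$, and $h_K\to h$ pointwise by dominated convergence. Lemma 2.2 gives $N(h-h_K)\to0$.

Define $h_{n,K}$ by (2.4) with $P_n$ in place of $P_X$. Then $|h_{n,K}-h_K|\le4L\mathcal W(P_n,P_X)$. So $h^{(n_K)}-h_{n_K,K}\to0$ pointwise, and hence locally uniformly, for every sequence $n_K\to\infty$. Lemmas 2.1 and 2.2 yield
$$
\lim_{K\to\infty}\limsup_{n\to\infty}\frac1n\,\mathbb E\max_{m\le n}|T_m(h^{(n)}-h_{n,K})|=0. \tag{5.2}
$$
By (2.1) and uniform integrability, the same double limit of $\mathbb E|(h^{(n)}-h_{n,K})(X_{n,0},X_{n,0})|$ is zero. Thus (5.2) remains true when the diagonal is included.

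*Step 2: finite rank.* With $Y_{m,a}=\sum_{j\le m}[\varphi_{K,a}(X_{n,j})-P_n\varphi_{K,a}]$, we have
$$
T_m(h_{n,K})=\sum_{a,b}h(a,b)Y_{m,a}Y_{m,b}-\sum_{j\le m}h_{n,K}(X_{n,j},X_{n,j}). \tag{5.3}
$$
Apply Lemma 5.3(i) below to the first sum and (T2) to the second. The latter convergence is uniform in $t$ because the summands are bounded. We obtain
$$
\big(n^{-1}T_{\lfloor nt\rfloor}(h_{n,K})\big)_t\stackrel d\longrightarrow\big(Q_{H_K}(t)+\kappa_Kt\big)_t,\qquad\kappa_K=2\sum_{r\ge1}\mathbb Eh_K(X_0,X_r),
$$
jointly for finitely many $K$. Including the diagonal adds $t\,\mathbb Eh_K(X_0,X_0)$. By dominated convergence, $\kappa_K\to\kappa$ and $\mathbb Eh_K(X_0,X_0)\to\mathbb Eh(X_0,X_0)$.

*Step 3: passage to the limit.* For the original sequence, Fatou's lemma and (2.2) give
$$
\mathbb E|Q_{H_K-H_{K'}}(1)+\kappa_K-\kappa_{K'}|\le C\,[N(h-h_K)+N(h-h_{K'})].
$$
By (5.1), $(H_K)_K$ is Cauchy in Hilbert–Schmidt norm, with a limit $H$, and $Q_{H_K}\to Q_H$ uniformly on $[0,1]$ in probability. Together with (5.2) and Step 2, this proves the theorem. ∎

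**Proof of Theorem 2.2.** Suppose first that the sequence is ergodic, and use the construction of Lemma 5.3(ii). By (5.3) and the Gaussian LIL, $T_n(h_K)=Q_{H_K}(n)+o(n\ell_n)$ a.s. for every $K$. Hence (2.3) and (5.1) give
$$
\limsup_n\frac{|T_n(h)-Q_H(n)|}{n\ell_n}\le CN(h-h_K)+C\|H-H_K\|_{HS}\qquad\text{a.s.}
$$
Letting $K\to\infty$ proves (2.6).

In general, decompose the law of $(X_j)_j$ into ergodic components. By (A1)(iii) and the ergodic theorem, almost every component has the same bivariate marginals as $(X_j)_j$. It therefore has the same $P_X$, $\Sigma$ and $H$. The invariant $\sigma$-field is contained in $\mathcal F_0$ up to null sets, so almost every component also has the same conditional laws $P_{X_r|\mathcal F_0}$. The sum of its coefficients has mean $\Theta$ and is thus almost surely finite.

The ergodic case now provides, for almost every component, a probability measure on $(\mathbb R^d)^{\mathbb Z}\times C[0,\infty)^{\mathbb N}$ that is carried by the set where (2.6) holds. Its marginals are that component and the product Wiener measure. These are Borel conditions on the pair formed by the component and the measure. By the Jankov–von Neumann theorem [16, Theorem 18.1], the measure can be chosen as a universally measurable function of the component. Integrating over the components proves (2.6).

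For fixed $p$, the limit points of $(B_1(n),\dots,B_p(n))/\sqrt{2n\ell_n}$ form the Euclidean unit ball. The form $\sum_{i\le p}\lambda_ix_i^2$ maps this ball onto the convex hull of $\{0,\lambda_1,\dots,\lambda_p\}$. By (5.1), the remaining terms of $Q(n)/(2n\ell_n)$ contribute at most $C(\sum_{i>p}\lambda_i^2)^{1/2}$ in the limit. Letting $p\to\infty$ identifies the limit set for $nU_n$. Finally, $nV_n-nU_n$ is a.s. bounded by (2.1) and the ergodic theorem. ∎

**Proof of Proposition 2.1.** The example is in the spirit of the counterexamples to the central limit theorem in [9]. Let $(\varepsilon_i)_{i\in\mathbb Z}$ be i.i.d. symmetric signs. Independently, let $(R_i)_{i\in\mathbb Z}$ be i.i.d. with
$$
P(R_0=2^k)=c\,2^{-k}(a_{2^k}-a_{2^{k+1}}),\qquad k\ge1.
$$
Choose $c\in(0,1/12]$ so small that positive mass remains, and put that mass at $1$. Then $\mathbb E(R_0-r)_+\le ca_r$ for $r\ge1$. Moreover, $\mathbb ER_0^2=\infty$, since $\sum_k2^ka_{2^k}=\infty$.

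Let $\iota(j)$ be the smallest $i$ with $j\in[i,i+R_i)$, and put $X_j=\varepsilon_{\iota(j)}$. This sequence is stationary and ergodic. If $(R_i,\varepsilon_i)_{i\le0}$ is resampled, $(X_j)_{j\ge r}$ changes only if an old or a new interval with $i\le0$ contains $r$. That event has probability at most $2\mathbb E(R_0-r)_+$. Both coefficients are therefore at most $12ca_r$.

For $h(x,y)=\chi_1(x)\chi_1(y)$, we have $T_n(h)=Y_n^2-n$ with $Y_n=\sum_{j\le n}X_j$. Let $D_i=\#\{j:\iota(j)=i\}$. The event $\{\iota(0)=0\}$ has positive probability and is independent of $R_0$. On it, $D_0=R_0$, so $\mathbb ED_0^2=\infty$.

Given $(R_i)_i$, the variable $Y_n$ is a Rademacher sum. For every $M$, its variance is at least $\sum_{i=1}^{n-M}D_i^2\mathbf 1\{R_i\le M\}$. By the ergodic theorem, this variance divided by $n$ tends to infinity. The Paley–Zygmund inequality shows that $Y_n^2/n$ is not tight.

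The times $i$ with $\iota(i)=i$ cut the sequence into i.i.d. cycles of finite mean length. The cycle sums are symmetric with infinite variance. Strassen's converse to the LIL [22] gives $\limsup_nY_n^2/(n\ell_n)=\infty$ a.s. ∎

**Proof of Theorem 3.1.** Every subsequence has a further subsequence along which (A1\*) and (A2\*) hold almost surely. For the convergence of the kernels it suffices, by equicontinuity, to consider a countable dense set. Along this subsequence, the conditional laws satisfy (T1) and (T3).

They also satisfy (T2). The means converge, and the covariance of two summands at distance $j>r$ is bounded in modulus by $C\bar\tau_{j-r,r}$. The proof of Theorem 2.1 now applies along the subsequence.

If $H\ne0$, then $Q(1)$ has an independent summand with a density. Its distribution function is therefore continuous, and the convergence is uniform. ∎

### 5.2. Proofs of auxiliary results

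We begin with an inequality for discrete stochastic integrals. Let $\mathbb B$ be a separable Banach space and let $\mathcal K\subset\mathbb B$ be bounded. For $G\in\mathbb B^*$ and $\eta\in\mathbb B$, put
$$
\|G\|=\sup_{\mu\in\mathcal K}|\langle G,\mu\rangle|,\qquad|\eta|=\sup\{\langle G,\eta\rangle:\|G\|\le1\}\in[0,\infty].
$$
The function $|\cdot|$ is convex and lower semicontinuous, so it obeys the conditional Jensen inequality. Its unit ball is bounded in $\mathbb B$.

Let $(\mathcal F_j)_j$ be any filtration and write $\mathbb E_j=\mathbb E(\cdot|\mathcal F_j)$. Let $(\eta_j)_{j\ge1}$ be adapted with $|\eta_j|\le1$. Let $(G_j)_{j\ge0}$ be weak\* adapted, with $G_0=0$ and each $G_j$ bounded in $\mathbb B^*$. Put $G_m^*=\max_{j\le m}\|G_j\|$ and
$$
I_m=\sum_{j=1}^m\langle G_{j-1},\eta_j\rangle,\quad W_j=\sum_{r\ge0}|\mathbb E_j\eta_{j+r}|,\quad A_m=\sum_{j=1}^mW_j,\quad D_m=\sum_{j=1}^m\|G_j-G_{j-1}\|W_j.
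$$
We assume $\mathbb EW_j<\infty$.

The quantity $A_m$ replaces the quadratic variation, as in the projective criterion of Dedecker and Rio [4]. The proof below uses the corrector of Gordin [13] in the discounted form used by Maxwell and Woodroofe [20].

**Lemma 5.1.** *There is a universal constant $C$ such that the following hold.*

(i) $\mathbb E\max_{m\le n}|I_m|\le2\,\mathbb ED_n+C\,(\mathbb EG_n^{*2}\,\mathbb EA_n)^{1/2}$.

(ii) *If $\|G_j-G_{j-1}\|\le1$ for all $j$ and $n\ge16$, then, outside an event of probability at most $C(\log n)^{-4}$,*
$$
\max_{m\le n}|I_m|\le2A_n+CG_n^*\sqrt{A_n\ell_n}.
$$

*Proof.* We first show that, for $\Lambda,a,x>0$ and every stopping time $\sigma$, on $\{\sigma<\infty\}$,
$$
P\big(\exists m>\sigma:\ G_m^*\le\Lambda,\ A_m\le a,\ |I_m-I_\sigma|>2(D_m-D_\sigma)+7\Lambda\sqrt{ax}\ \big|\ \mathcal F_\sigma\big)\le6e^{-x}. \tag{5.4}
$$
Replacing $G_j$ by $G_j\mathbf 1\{G_j^*\le\Lambda\}$, we may assume $\|G_j\|\le\Lambda$. Let $\lambda=\Lambda^{-1}\sqrt{x/a}$. If $\lambda\Lambda\ge1/2$, the event is empty, since $A_m\le a$ implies $|I_m-I_\sigma|\le\Lambda a\le2\Lambda\sqrt{ax}$.

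Otherwise, put $\theta=1-2\lambda\Lambda$ and $u_j=\sum_{r\ge1}\theta^r\mathbb E_j\eta_{j+r}$. Then
$$
\theta\,\mathbb E_{j-1}(\eta_j+u_j)=u_{j-1},\qquad|\eta_j|+|u_j|\le\min\{W_j,(2\lambda\Lambda)^{-1}\}.
$$
Write $y_j=\lambda\langle G_j,u_j\rangle$. For fixed $j$, write also $y=\lambda\langle G_{j-1},u_j\rangle$ and $z=\lambda\langle G_{j-1},\eta_j\rangle$. We have
$$
|y_j|\le\tfrac12,\qquad|z|\le\lambda\Lambda,\qquad|y|+|z|\le\min\{\tfrac12,\lambda\Lambda W_j\}.
$$
The function $\log(1+\cdot)$ has slope at most $2$ on $[-\frac12,\frac12]$, and
$$
z+\log(1+y)-\log(1+y+z)=\int_0^z\frac{y+s}{1+y+s}\,ds.
$$
It follows that
$$
\begin{aligned}
z+\log(1+y_j)-\log(1+\theta(y+z))&\le2|y_j-y|+2|z|(|y|+|z|)+2(1-\theta)|y+z|\\
&\le2\lambda\|G_j-G_{j-1}\|W_j+6\lambda^2\Lambda^2W_j.
\end{aligned}
$$
Since $\mathbb E_{j-1}\theta(y+z)=y_{j-1}$, the process
$$
(1+y_j)\exp(\lambda I_j-2\lambda D_j-6\lambda^2\Lambda^2A_j)
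$$
is a positive supermartingale. Its first factor lies in $[\frac12,\frac32]$, and $6\lambda\Lambda^2a+x/\lambda=7\Lambda\sqrt{ax}$. The maximal inequality for positive supermartingales, started at $\sigma$ and applied to $G$ and $-G$, proves (5.4).

(i) Let $J_m=\max\{G_m^{*2},A_m\}$ and $\sigma_k=\inf\{m:J_m>2^k\}$ for $k\in\mathbb Z$. Indices $j$ with $J_j=0$ do not contribute to $I_m$. The others are partitioned by the intervals $[\sigma_k,\sigma_{k+1})$. Put
$$
\xi_k=\sup_{\sigma_k\le m<\sigma_{k+1}}\big(|I_m-I_{\sigma_k}|-2(D_m-D_{\sigma_k})\big)_+,
$$
with $\xi_k=0$ for an empty interval. By (5.4) with $\Lambda^2=a=2^{k+1}$, we have $\mathbb E(\xi_k|\mathcal F_{\sigma_k})\le C2^k$.

If $\sigma_k\le n$, the summand with index $\sigma_k$ has modulus at most $2^{k/2}\min\{1,W_{\sigma_k}\}\le2^{k/2}J_n^{1/2}$. Thus
$$
\max_{m\le n}|I_m|\le2D_n+\sum_k\mathbf 1\{J_n>2^k\}\,(2^{k/2}J_n^{1/2}+\xi_k).
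$$
As $\{J_n>2^k\}\in\mathcal F_{\sigma_k}$, the expectation is at most $2\mathbb ED_n+C\mathbb E(G_n^{*2}+A_n)$. Apply this to $sG$, divide by $s$ and minimize over $s>0$.

(ii) Now $D_n\le A_n$ and $G_n^*\le n$. The bound $|I_m|\le G_n^*\min\{n,A_n\}$ settles the cases $G_n^*\le1$, $A_n\le1$ and $A_n\ge n^2$. For the rest, apply (5.4) with $\sigma=0$ and $x=6\ell_n$ to all powers of two $\Lambda\in[1,2n]$ and $a\in[1,2n^2]$. There are $O(\log^2n)$ such pairs. ∎

**Lemma 5.2.** *Let $\mathbb B$ be a separable $L_q$-space, $2\le q<\infty$, and let $\mathcal K$ be its unit ball. Put $M_n^*=\max_{m\le n}\|\sum_{j\le m}\eta_j\|_q$. Then $\mathbb EM_n^{*2}\le C_q\mathbb EA_n$. For $n\ge16$, moreover, $M_n^{*2}\le C_qA_n\ell_n$ outside an event of probability at most $C(\log n)^{-4}$.*

*Proof.* The function $\phi=\|\cdot\|_q^2$ is differentiable with $\|\phi'(x)\|=2\|x\|_q$, and $\phi'$ is $2(q-1)$-Lipschitz; cf. [21]. With $M_m=\sum_{j\le m}\eta_j$ and $\|\eta_j\|_q^2\le W_j$, we get
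$$
\phi(M_m)\le\sum_{j\le m}\langle\phi'(M_{j-1}),\eta_j\rangle+(q-1)A_m.
$$
Apply Lemma 5.1 to $G_j=\phi'(M_j)/(2q-2)$. It gives
$$
\mathbb EM_n^{*2}\le C_q\mathbb EA_n+C_q(\mathbb EM_n^{*2}\,\mathbb EA_n)^{1/2}
$$
and, outside the exceptional event, $M_n^{*2}\le C_qA_n+C_qM_n^*\sqrt{A_n\ell_n}$. Solving these quadratic inequalities proves the lemma. ∎

**Lemma 5.3.** (i) *Under* (T1) *and* (T2), *the processes $n^{-1/2}\sum_{j\le nt}[f(X_{n,j})-P_nf]$ converge weakly to $\mathbf B_t(f)$, jointly for finitely many $f\in\{\varphi_{K,a}\}$.*

(ii) *An ergodic sequence satisfying* (A1) *can be defined jointly with $\mathbf B$ so that, a.s. for all $f\in\{\varphi_{K,a}\}$,*
$$
\sum_{j\le n}[f(X_j)-P_Xf]=\mathbf B_n(f)+o(\sqrt{n\ell_n}).
$$

*Proof.* Let $f$ be bounded and Lipschitz; constants may depend on $f$ and $(\bar\tau_r)_r$. Suppress the row index. Put $Z_j=f(X_j)-\mathbb Ef(X_j)$ and $\zeta_R=\sum_{r\ge R}\bar\tau_r$, and define the martingale differences
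$$
d_j^R=\sum_{r=0}^{R-1}(\mathbb E_j-\mathbb E_{j-1})Z_{j+r}.
$$
They are bounded by $CR$. The partial sums of $Z_j-\mathbb E_{j-R}Z_j-d_j^R$ are bounded by $CR^2$. Lemma 5.2, applied to a multiple of the real sequence $\mathbb E_{j-R}Z_j$ and the filtration $(\mathcal F_{j-R})_j$, yields
$$
\mathbb E\max_{m\le b}\Big|\sum_{j\le m}(Z_j-d_j^R)\Big|^2\le C(R^4+b\zeta_R)\qquad\text{for all }b\in\mathbb N. \tag{5.5}
$$

(i) Take $b=R^5$. For a sequence $y$, put
$$
v(y)=(nb)^{-1}\sum_{j\le nt}(y_{j+1}+\dots+y_{j+b})^2.
$$
For fixed $R$, the following three facts hold.

- $v(d^R)-n^{-1}\sum_{j\le nt}(d_j^R)^2\to0$ in $L_1$. Indeed, the mixed products, grouped by their larger index, are bounded martingale differences.
- $\mathbb E|v(d^R)-v(Z)|\le C(R^{-1}+\zeta_R)^{1/2}$. This follows from (5.5), the bound $\mathbb E(Z_1+\dots+Z_b)^2\le Cb$ and the Cauchy–Schwarz inequality.
- By (T2), $v(Z)$ converges in probability to $tb^{-1}\operatorname{var}(\sum_{j\le b}f(X_j))$, computed for the limiting sequence. This tends to $t\Sigma(f,f)$ as $R\to\infty$.

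So if $R_n\to\infty$ slowly enough, then $n^{-1}\sum_{j\le nt}(d_j^{R_n})^2\to t\Sigma(f,f)$ in probability for rational $t$, and hence for all $t$. Polarization gives the mixed variations. We may assume $R_n^4/n\to0$, so the normalized jumps vanish uniformly. The martingale functional limit theorem [10, Theorem 7.1.4] and (5.5) prove (i).

(ii) Letting $b\to\infty$ in (5.5) shows that $\|d_0^R-d_0^{R'}\|_2^2\le C(\zeta_R+\zeta_{R'})$. Hence $d_j^R$ converges in $L_2$ to a stationary martingale difference $d_j(f)$. By (5.5) and polarization, $\mathbb Ed_0(f)d_0(g)=\Sigma(f,g)$.

We use the following result of Cuny [1, Corollary 2.6]. On a suitable probability space, the partial sums of stationary, ergodic, square-integrable martingale differences in a separable Hilbert space are a.s. within $o(\sqrt{n\ell_n})$ of those of i.i.d. centred Gaussian vectors with the same covariance.

In particular, $(d_j(f)-d_j^R)_j$ satisfies the LIL. To $\mathbb E_{j-R}Z_j$ we apply the second part of Lemma 5.2 along $n=2^k$, together with the ergodic theorem. This gives, a.s.,
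$$
\limsup_n\frac{|\sum_{j\le n}(Z_j-d_j(f))|}{\sqrt{n\ell_n}}\le C\zeta_R^{1/2}+\sqrt2\,\|d_0(f)-d_0^R\|_2.
$$
The right side tends to zero as $R\to\infty$.

Enumerate the $\varphi_{K,a}$ as $f_1,f_2,\dots$, and choose $\omega_l>0$ with $\sum_l\omega_l^2\Sigma(f_l,f_l)<\infty$. Apply Cuny's result to $(\omega_ld_j(f_l))_l$ in the space of square-summable sequences. The Gaussian partial sums have the joint law of $(\omega_l\mathbf B_n(f_l))_l$, $n\in\mathbb N$. Adjoining $(X_j)_j$ and $\mathbf B$ by regular conditional distributions completes the proof. ∎

From now on, $\mathbb B$ is the closed linear span of the measures $\delta_x-\delta_0$ under the norm $\|\mu\|_{\mathbb B}=\sup\{\mu f:\operatorname{Lip}(f)\le1\}$. This space is separable, and its dual consists of the Lipschitz functions modulo constants [23]. It contains $\nu-P_X$, with norm $\mathcal W(\nu,P_X)$, for every probability measure $\nu$ that integrates $\rho(\cdot,0)$.

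The scales $\epsilon,\delta$ range over $\{2^k:k\in\mathbb Z\}$. Let $\|\cdot\|_\epsilon$ and $|\cdot|_\epsilon$ be the functions associated, as above, with
$$
\mathcal K_\epsilon=\Big\{\big(\epsilon/\mathcal W(\nu,P_X)\big)^{1/4}(\nu-P_X):\ \nu\text{ a probability measure},\ 0<\mathcal W(\nu,P_X)\le\epsilon\Big\}.
$$
Put $s_\epsilon(f)=\sup\{|\nu f-P_Xf|:\mathcal W(\nu,P_X)\le\epsilon\}$, so that $s_\epsilon(f)\le2\|f\|_\infty$. Directly from the definitions,
$$
\|f\|_\epsilon\le s_\epsilon(f)^\alpha\,(\epsilon\operatorname{Lip}(f))^{1-\alpha},\qquad0\le\alpha\le\tfrac34. \tag{5.6}
$$
Likewise, $\|\mu\|_{\mathbb B}\le\epsilon|\mu|_\epsilon$ and $|\mu|_\epsilon\le|\mu|_{\epsilon/2}$. If $\mathcal W(\nu,P_X)\le\epsilon$, then $|\nu-P_X|_\epsilon\le(\mathcal W(\nu,P_X)/\epsilon)^{1/4}$.

For $k\ge0$, let $r_k=2^k-1$ and $\mathcal G_k=\mathcal F_{-r_k}$, and put
$$
\mu_k=P_{X_0|\mathcal G_k}-P_X,\qquad\Gamma_k=\|\mu_k\|_{\mathbb B},\qquad b_k(\epsilon)=\mathbb E\min\{1,\Gamma_k/\epsilon\}^2.
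$$
Then $\mathbb E\Gamma_k=\tau_{r_k}$ and $\sum_k2^k\tau_{r_k}\le2\Theta$. The next construction adapts the stopping argument of Gundy's martingale decomposition [14].

**Lemma 5.4.** *Under* (A1)(i),(ii), *there are stationary adapted $\mathbb B$-valued sequences $(\eta_j^\epsilon)_j$ such that*
$$
|\eta_j^\epsilon|_\epsilon\le1,\qquad\delta_{X_j}-P_X=4\sum_\epsilon\eta_j^\epsilon,
$$
*where the series converges absolutely a.s., and*
$$
\sum_{r\ge r_k}\mathbb E|\mathbb E_0\eta_r^\epsilon|_\epsilon\le C\sum_{m\ge k}2^mb_m(\epsilon),\qquad k\ge0. \tag{5.7}
$$
*With $W_j^\epsilon=\sum_{r\ge0}|\mathbb E_j\eta_{j+r}^\epsilon|_\epsilon$ and $w_\epsilon=\epsilon\,\mathbb EW_0^\epsilon$, we have $\sum_\epsilon w_\epsilon\le C\Theta$.*

*Proof.* Put $e_k^\epsilon=\mu_k\mathbf 1\{\Gamma_k\le\epsilon\}$ and $\beta_k^\epsilon=\min\{1,\Gamma_k/\epsilon\}^{1/4}$, so that $|e_k^\epsilon|_\epsilon\le\beta_k^\epsilon$. The variable
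$$
\Delta_k^\epsilon=\sum_{m\ge k}\big[\beta_{m+1}^\epsilon+\mathbb E(\beta_m^\epsilon|\mathcal G_{m+1})\big]
$$
is $\mathcal G_{k+1}$-measurable and nonincreasing in both $k$ and $\epsilon$. Since $b_m(\epsilon)\le\tau_{r_m}/\epsilon$,
$$
\|\Delta_k^\epsilon\|_8\le2\sum_{m\ge k}b_m(\epsilon)^{1/8}<\infty.
$$
Define
$$
g^\epsilon=\sum_{k\ge0}\mathbf 1\{\Delta_k^\epsilon\le1\}\,\big[e_k^\epsilon-\mathbb E(e_k^\epsilon|\mathcal G_{k+1})\big].
$$
The series converges absolutely in $L_1(\mathbb B)$. Its terms are reverse martingale differences, so $\mathbb E(g^\epsilon|\mathcal G_k)$ is the sum of the terms with index at least $k$.

Let $k_0$ be the first index with $\Delta_{k_0}^\epsilon\le1$. Regrouping gives
$$
g^\epsilon=e_{k_0}^\epsilon+\sum_{m\ge k_0}\big[e_{m+1}^\epsilon-\mathbb E(e_m^\epsilon|\mathcal G_{m+1})\big].
$$
Hence $|g^\epsilon|_\epsilon\le1+\Delta_{k_0}^\epsilon\le2$. In particular, $g^\epsilon\to0$ in $\mathbb B$ as $\epsilon\to0$. As $\epsilon\to\infty$, we have $\Delta_0^\epsilon\downarrow0$ a.s., and dominated convergence gives
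$$
g^\epsilon\to\sum_k(\mu_k-\mu_{k+1})=\delta_{X_0}-P_X\qquad\text{in }L_1(\mathbb B).
$$

Let $\eta_0^\epsilon=(g^\epsilon-g^{\epsilon/2})/4$, and let $\eta_j^\epsilon$ be its shifts. Then $|\eta_0^\epsilon|_\epsilon\le1$. On $\{\Delta_k^{\epsilon/2}\le1\}$,
$$
4\,\mathbb E(\eta_0^\epsilon|\mathcal G_k)=\sum_{m\ge k}[\bar e_m-\mathbb E(\bar e_m|\mathcal G_{m+1})],\qquad\bar e_m=\mu_m\mathbf 1\{\epsilon/2<\Gamma_m\le\epsilon\}.
$$
Here $\mathbb E|\bar e_m|_\epsilon\le P(\Gamma_m>\epsilon/2)\le4b_m(\epsilon)$. Off this event, we use $|\mathbb E(\eta_0^\epsilon|\mathcal G_k)|_\epsilon\le1$. Since $b_m(\epsilon/2)\le4b_m(\epsilon)$, the inequalities of Markov and Hölder yield
$$
\mathbb E|\mathbb E(\eta_0^\epsilon|\mathcal G_k)|_\epsilon\le C\Big(\sum_{m\ge k}b_m(\epsilon)^{1/8}\Big)^8\le C\sum_{m\ge k}2^{(m-k)/2}b_m(\epsilon).
$$
By Jensen's inequality, this also bounds $\mathbb E|\mathbb E_0\eta_r^\epsilon|_\epsilon$ for each of the $2^k$ lags $r\in[r_k,r_{k+1})$. Summation gives (5.7).

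Finally, $\sum_\epsilon\epsilon\min\{1,x/\epsilon\}^2\le4x$ for $x\ge0$. Therefore $\sum_\epsilon w_\epsilon\le C\sum_k2^k\tau_{r_k}\le C\Theta$. Since $\mathbb E\|\eta_0^\epsilon\|_{\mathbb B}\le w_\epsilon$, the telescoping series converges absolutely. ∎

The dimension enters the estimates through the following lemma, which is of Garsia–Rodemich–Rumsey type [11]. Fix $q=4(d+1)/\gamma$.

**Lemma 5.5.** *There are $\sigma$-finite measures $\pi_\epsilon$ on $\mathbb R^d\times\mathbb R^d$ such that, for every Lipschitz $f$ and $\alpha\in\{\frac13,\frac12,\frac23\}$,*
$$
\|f\|_\epsilon^q\le C\int|f(z)-f(z')|^q\,d\pi_\epsilon,\qquad\int\rho(z,z')^{\alpha q}\,d\pi_\epsilon\le C\epsilon^{\alpha q}.
$$

*Proof.* Let $O$ be the unit ball of $\rho$, and let $\pi$ have density $\|z-z'\|_{l_1}^{-2d-1}$ on $O\times O$. For $s=(d+1)/q$, we have $s<1$ and $sq>d$. The fractional Sobolev space $W^{s,q}(O)$ therefore embeds into the bounded continuous functions [8, Theorem 8.2]. Apply this to $f$ minus its average over $O$, and bound the $L_q$-norm by Jensen's inequality. The result is
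$$
\sup_{z\in O}|f(z)-f(0)|^q\le C\int|f(z)-f(z')|^q\,d\pi.
$$

Let $\pi_{y,R}$ be the image of $\pi$ under $z\mapsto y+R^{1/\gamma}z$ in both variables. With $\psi(u)=u^{1/4}+u^{3/4}$, put
$$
\pi_\epsilon=\sum_{R\in2^{\mathbb Z}}\psi(R/\epsilon)^{-q}\int\pi_{y,R}\,P_X(dy).
$$
As $\gamma\alpha q>d+1$, the integral $\int\rho^{\alpha q}d\pi$ is finite. Since $\frac14<\alpha<\frac34$, the second assertion follows from
$$
\sum_R\psi(R/\epsilon)^{-q}R^{\alpha q}\le C\epsilon^{\alpha q}.
$$

For the first, let $F(y)=\sup_{z\ne y}|f(z)-f(y)|/\psi(\rho(y,z)/\epsilon)$. Splitting the supremum into dyadic shells gives
$$
\int F^q\,dP_X\le C\int|f(z)-f(z')|^q\,d\pi_\epsilon.
$$
Suppose $w=\mathcal W(\nu,P_X)\le\epsilon$, and let $(Y,Y')$ be an optimal coupling of $P_X$ and $\nu$. By the inequalities of Hölder and Jensen,
$$
|\nu f-P_Xf|\le\|F(Y)\|_4\,\|\psi(\rho(Y,Y')/\epsilon)\|_{4/3}\le2\,\|F(Y)\|_q\,(w/\epsilon)^{1/4}.
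$$
This proves the lemma. ∎

**Proof of Lemma 2.1.** Put $f_{z,z'}=h(\cdot,z)-h(\cdot,z')$. Then $\|f_{z,z'}\|_\infty\le L\rho(z,z')$ and $\operatorname{Lip}(f_{z,z'})\le2L$. Apply (5.6) and Lemma 5.5 with $\alpha=\frac13$ and with $\alpha=\frac23$. This gives
$$
c(\epsilon,\delta):=(\epsilon\delta)^{-1/2}\Big(\int\|f_{z,z'}\|_\delta^q\,d\pi_\epsilon\Big)^{1/q}\le CL\min\{\epsilon/\delta,\delta/\epsilon\}^{1/6}. \tag{5.8}
$$
Define
$$
N(h)=\sum_\epsilon\mathbb E\big[\|h(X_0,\cdot)\|_\epsilon W_0^\epsilon\big]+\sum_{\epsilon,\delta}c(\epsilon,\delta)\,(w_\epsilon+w_\delta). \tag{5.9}
$$
Since $\|h(x,\cdot)\|_\epsilon\le L\epsilon$, Lemma 5.4 and (5.8) show that $N(h)\le CL\Theta$.

*Step 1: decomposition.* Let $S_m=\sum_{j\le m}h(X_j,\cdot)$. Degeneracy and Lemma 5.4 give
$$
T_m(h)=2\sum_{j\le m}S_{j-1}(X_j)=8\sum_\epsilon I_m^\epsilon,\qquad I_m^\epsilon=\sum_{j\le m}\eta_j^\epsilon(S_{j-1}).
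$$
In the same way,
$$
S_m(z)-S_m(z')=4\sum_\delta\sum_{j\le m}\xi_j^\delta(z,z'),\qquad\xi_j^\delta(z,z')=\eta_j^\delta(f_{z,z'}).
$$
By Lemma 5.5 and Minkowski's inequality,
$$
\max_{m\le n}\|S_m\|_\epsilon\le C\sum_\delta M_n^{\epsilon,\delta},\qquad M_n^{\epsilon,\delta}=\max_{m\le n}\Big\|\sum_{j\le m}\xi_j^\delta\Big\|_{L_q(\pi_\epsilon)}. \tag{5.10}
$$

The function $\xi_j^\delta$ is continuous in $(z,z')$ and is dominated by $\|f_{z,z'}\|_\delta$. It is thus a bounded random element of $L_q(\pi_\epsilon)$, whose conditional expectations can be computed pointwise. Hence, for $r\ge0$,
$$
\|\mathbb E_j\xi_{j+r}^\delta\|_{L_q(\pi_\epsilon)}\le c(\epsilon,\delta)\sqrt{\epsilon\delta}\;|\mathbb E_j\eta_{j+r}^\delta|_\delta. \tag{5.11}
$$

*Step 2: proof of (2.2).* Lemma 5.2 and (5.11) give $\|M_n^{\epsilon,\delta}\|_2\le Cc(\epsilon,\delta)\sqrt{n\epsilon w_\delta}$. Apply Lemma 5.1(i) with $G_j=S_j$ and $\mathcal K=\mathcal K_\epsilon$, and use (5.10). We obtain
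$$
\mathbb E\max_{m\le n}|I_m^\epsilon|\le2n\,\mathbb E\big[\|h(X_0,\cdot)\|_\epsilon W_0^\epsilon\big]+Cn\sum_\delta c(\epsilon,\delta)\sqrt{w_\epsilon w_\delta}.
$$
Summing over $\epsilon$ proves (2.2).

*Step 3: proof of (2.3).* Put $a_n^\epsilon=\epsilon\sum_{j\le n}W_j^\epsilon$. By the ergodic theorem, almost surely,
$$
\sum_\epsilon a_n^\epsilon=O(n),\qquad\lim_n\frac1n\sum_{\epsilon,\delta}c(\epsilon,\delta)(a_n^\epsilon+a_n^\delta)\le N(h). \tag{5.12}
$$

Call $\epsilon$ *central* if $n^{-2}\le\epsilon\le n^2$, and call $\delta$ *near* $\epsilon$ if $n^{-6}\le\delta/\epsilon\le n^6$. There are $O(\log^2n)$ pairs with $\epsilon$ central and $\delta$ near $\epsilon$. Apply Lemma 5.2, and Lemma 5.1(ii) with $G_j=S_j/(L\epsilon)$. Outside an event of probability $O((\log n)^{-2})$, all these pairs satisfy
$$
M_n^{\epsilon,\delta}\le Cc(\epsilon,\delta)\sqrt{\epsilon a_n^\delta\ell_n},\qquad\max_{m\le n}|I_m^\epsilon|\le2La_n^\epsilon+C\max_{m\le n}\|S_m\|_\epsilon\sqrt{a_n^\epsilon\ell_n/\epsilon}.
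$$
By the Borel–Cantelli lemma, these bounds hold a.s. for all large $n$ of the form $2^k$.

For $\delta$ not near $\epsilon$, (5.11) with $r=0$ gives the crude bound
$$
M_n^{\epsilon,\delta}\le c(\epsilon,\delta)\sqrt{\epsilon\delta}\,\min\{n,a_n^\delta/\delta\}\le c(\epsilon,\delta)\sqrt{\epsilon a_n^\delta n}.
$$
By (5.8), the row and column sums of $c(\epsilon,\delta)$ over such pairs are at most $CL/n$. Using (5.10), we conclude that
$$
\sum_{\epsilon\text{ central}}\max_{m\le n}|I_m^\epsilon|\le CL\sum_\epsilon a_n^\epsilon+C\ell_n\sum_{\epsilon,\delta}c(\epsilon,\delta)(a_n^\epsilon+a_n^\delta).
$$

It remains to treat the scales that are not central. For $\epsilon<n^{-2}$, we have $|I_m^\epsilon|\le Ln^2\epsilon$, so these scales contribute at most $2L$.

For $\epsilon>n^2$, note that $\max_{m\le n}\|S_m\|_\infty=O(n)$ a.s., by (2.1) and the ergodic theorem. Then (5.6) gives $\max_{m\le n}\|S_m\|_\epsilon\le C_\omega n\epsilon^{1/4}$, with a finite random $C_\omega$ independent of $n$ and $\epsilon$. Hence
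$$
\max_{m\le n}|I_m^\epsilon|\le C_\omega n\epsilon^{-3/4}a_n^\epsilon\le C_\omega a_n^\epsilon,
$$
and these scales contribute $O(n)$.

By (5.12), $\max_{m\le n}|T_m(h)|\le(CN(h)+o(1))\,n\ell_n$ a.s. along $n=2^k$. This proves (2.3). ∎

**Proof of Lemma 2.2.** All quantities are now formed for the $n$th sequence and kernel. We first show that the series (5.9) converge uniformly in $n$. For $M\ge1$, (5.7) gives
$$
\sum_{\epsilon\notin[1/M,M]}w_\epsilon\le C\sum_k2^k\,\mathbb E\min\{\Gamma_k,(1+\Gamma_k^2)/M\}.
$$
We have $\Gamma_k\le\mathbb E(\Gamma_0|\mathcal G_k)$ and $\Gamma_0\le\rho(X_0,0)+\mathbb E\rho(X_0,0)$. The $\Gamma_k$ are therefore uniformly integrable in $n$. So the $k$th term tends to zero uniformly in $n$ as $M\to\infty$, and it is at most $2^k\bar\tau_{r_k}$. Together with (5.8), this proves the uniform convergence. It remains to show that each single term of (5.9) tends to zero.

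Let $f_n$ be uniformly bounded and uniformly Lipschitz functions that tend to zero locally uniformly. For fixed $\epsilon$, the measures within $\mathcal W$-distance $\epsilon$ of some $P_n$ have bounded $\rho$-moments, so they form a tight family. Hence $s_\epsilon(f_n)\to0$, and $\|f_n\|_\epsilon\to0$ by (5.6).

By equicontinuity, $h^{(n)}\to0$ locally uniformly. In view of (2.1), the preceding observation applies to $h^{(n)}(x_n,\cdot)$ and to $f_{z_n,z_n'}$, for arbitrary bounded sequences $x_n,z_n,z_n'$. Thus $\|h^{(n)}(x,\cdot)\|_\epsilon\to0$ and $\|f_{z,z'}\|_\delta\to0$ locally uniformly in $x,z,z'$.

By tightness, $\mathbb E\|h^{(n)}(X_0,\cdot)\|_\epsilon\to0$. Splitting $W_0^\epsilon$ at lag $r_k$ and using (5.7), we obtain
$$
\mathbb E\big[\|h^{(n)}(X_0,\cdot)\|_\epsilon W_0^\epsilon\big]\le r_k\,\mathbb E\|h^{(n)}(X_0,\cdot)\|_\epsilon+CL\sum_{m\ge k}2^m\bar\tau_{r_m}.
$$
This tends to zero on letting first $n$ and then $k$ tend to infinity.

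Finally,
$$
c(\epsilon,\delta)^q=(\epsilon\delta)^{-q/2}\sum_R\psi(R/\epsilon)^{-q}\iint\|f_{y+R^{1/\gamma}z,\;y+R^{1/\gamma}z'}\|_\delta^q\,P_n(dy)\,\pi(dz,dz').
$$
For fixed $R,z,z'$, the inner integral tends to zero by tightness. By (5.6) with $\alpha=\frac12$, it is at most $(2L)^q(\delta R\rho(z,z'))^{q/2}$. This bound is integrable and summable by Lemma 5.5. Dominated convergence gives $c(\epsilon,\delta)\to0$. ∎
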